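\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eZ}{\mathbb Z}
\newcommand{\eR}{\mathbb R}
\newcommand{\eB}{\mathbb B}
\newcommand{\eS}{\mathbb S}
\newcommand{\eP}{\mathbb P}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\mathrm{var}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\flo}[1]{\lfloor #1 \rfloor}
\newcommand{\wcn}{\xrightarrow[n\to\infty]{\mathcal{D}}}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}

\title{Optimality of H\"older Spaces among Banach Spaces for the Detection
of a Changed Segment under Polynomial Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
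\maketitle

\begin{abstract}
Functional limit theorems for $U$-processes in H\"older spaces lead to tests
for short changed segments. We show that no other Banach space of continuous
functions improves on the H\"older scale. Let the kernel be bounded and
antisymmetric, and let the hypothesis consist of the stationary sequences with
mixing coefficients $\beta_k=O(k^{-a})$, $a>1$. Suppose that the $U$-process is
tight in some such space under the hypothesis. Then, for independent data, a
randomly placed changed segment of length $\ell=o(n)$ and height $\delta$ does
not affect the limit in that space if
$\sqrt n|\delta|(\ell/n)^{1/2+1/(2a)}$ stays bounded. This threshold is attained.
For seminorms that may depend on $n$, we find the exact threshold for divergence
of the test statistic, namely
$|\delta|\ell\asymp n^{1/(a+1)}+\sqrt{\ell\log(en/\ell)}$. For
$n^{1/(a+1)}\ll\ell\ll n$, a test based on runs of block ranks needs only the
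second of these two terms.
\end{abstract}

\section{Introduction}\label{sec:intro}

An epidemic change is a temporary departure of a time series from its usual
distribution. Given observations $X_1,\dots,X_n$ in a measurable space $\eS$,
put $I_n=\{1,\dots,n\}$ and $I(k,m)=\{k+1,\dots,m\}$. The task is to decide between
\begin{align*}
H_0:\ \ &\text{the sample is stationary},\\
H_1:\ \ &X_i\sim Q\ \text{ for } i\in I^*=I(k^*,k^*+\ell),\qquad
X_i\sim P\neq Q\ \text{ for } i\in I_n\setminus I^*,
\end{align*}
where $k^*$, $\ell$, $P$ and $Q$ are unknown. The problem goes back to Levin and
Kline \cite{LK}.

A common way to build a test is to prove a functional central limit theorem and
to apply a continuous functional. A stronger topology provides more continuous
functionals, and Ra\v ckauskas and Suquet \cite{RS} showed that H\"older norms
detect shorter segments than the uniform norm. Ra\v ckauskas and Wendler
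\cite{RW} carried this over to the two-sample $U$-processes of Cs\"org\H o and
Horv\'ath \cite{CH} and to $\beta$-mixing data. For a bounded kernel, such as
Wilcoxon's, and $\beta_k=O(k^{-a})$ with $a>2$, their limit theorem holds for all
H\"older exponents $\gamma<1/2-1/(2a)$. In independent data their test detects a
change of height $\delta$ and length $\ell\le n/2$ if
\begin{equation}\label{eq:Lambda}
\Lambda_n(\gamma):=\sqrt n\,|\delta|\,(\ell/n)^{1-\gamma}\to\infty .
\end{equation}

H\"olderian invariance principles under weak dependence are also due to Giraudo
\cite{G1} and to Dedecker and Merlev\`ede \cite{DM} for partial sums, and to
Giraudo \cite{G2} for one-sample $U$-statistics. Other topologies have been
studied as well. Norvai\v sa and Ra\v ckauskas \cite{NR} treat $p$-variation,
and Giraudo and Sharipov \cite{GS} treat Besov spaces. Under stronger assumptions
on the noise, K\"ohne and Mies \cite{KM} reach the critical modulus
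$\sqrt{t\log(e/t)}$; see also Kutta, Dette and Wang \cite{KDW}. As far as we know,
the optimality results in this literature concern the assumptions needed for a
\emph{given} space. Lower bounds for \emph{all tests} were proved for Gaussian
noise by D\"umbgen and Spokoiny \cite{DS} and by Enikeeva, Munk, Pohlmann and
Werner \cite{EMPW}. There the boundary is $\delta^2\ell=2\sigma^2\log(n/\ell)$,
with $\sigma^2$ the long run variance. For $\ell=n^c$, $0<c<1$, this is smaller
by a power of $n$ than what (\ref{eq:Lambda}) requires.

We ask whether a better space can narrow this gap, and the answer is no. We
construct a single stationary sequence with $\beta_k=O(k^{-a})$ that restricts
all Banach spaces of continuous functions at once. If its $U$-process is tight in
such a space, then no continuous functional on that space notices a short,
randomly placed segment in independent data with
$\Lambda_n(1/2-1/(2a))=O(1)$. The space need not be invariant under translations
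or have any other structure. The same sequence gives the exact threshold for
seminorms depending on $n$, which include all weightings of the scan statistic.
Finally, we give a test that goes below both thresholds. The two lower bounds are
therefore limits of the methods, and they cannot be deduced from minimax bounds.

The results are stated in Section \ref{sec:results}. The stationary sequence is
constructed in Section \ref{sec:example}, which contains the main estimate.
Section \ref{sec:process} collects lemmas on the $U$-process. Bounds under the
hypothesis are proved in Section \ref{sec:null}, and the remaining proofs are in
Section \ref{sec:alt}.

\section{Detection thresholds for tests based on $U$-processes}\label{sec:results}

Let $h:\eS\times\eS\to\eR$ be measurable and antisymmetric, $h(x,y)=-h(y,x)$.
Except in Theorem \ref{thm:cusum} we assume that
$$
|h|\le1,\qquad \kappa:=h(x_+,x_-)>0\ \text{ for some fixed } x_+,x_-\in\eS .
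$$
The main example is the Wilcoxon kernel $h_W(x,y)=\mathrm{sign}(y-x)$. The
$U$-process $\cU_{h,n}$ is the polygonal line on $[0,1]$ with
$$
\cU_{h,n}(k/n)=\sum_{i=1}^k\sum_{j=k+1}^n h(X_i,X_j),\qquad 0\le k\le n .
$$
Its increment $\Delta(k,m)=\cU_{h,n}(m/n)-\cU_{h,n}(k/n)$ is the two-sample
statistic comparing $I(k,m)$ with its complement. We write
$$
h_1(x)=\int h(x,y)P(dy),\qquad \sigma_h^2=\int h_1^2\,dP,\qquad
\delta=\iint h(x,y)\,Q(dx)P(dy).
$$
Under $H_0$, $P$ denotes the marginal law. A standard Brownian bridge is denoted
by $B$, and $\|x\|_\gamma=|x(0)|+\sup_{s\ne t}|x(t)-x(s)|/|t-s|^\gamma$.

For a finite or infinite sequence, $\beta_k$ is the supremum over $t$ of the
total variation distance between the joint law of $(X_i)_{i\le t}$ and
$(X_i)_{i\ge t+k}$ and the product of their laws. We fix $a>1$ and use the
condition
\begin{equation}\label{eq:M}
\beta_k\le C_\beta k^{-a}\quad\text{for some $C_\beta<\infty$ and all } k\ge1.
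\end{equation}
The thresholds are expressed through
$$
\gamma_a=\frac12-\frac1{2a},\qquad r_n=n^{1/(a+1)},\qquad
w_n(\ell)=r_n+\sqrt{\ell\log(en/\ell)} .
$$

By the \emph{independent alternative} $(P,Q,\ell)$, $1\le\ell\le n/2$, we mean the
following model. The position $k^*$ is uniform on $\{0,\dots,n-\ell\}$. Given
$k^*$, the observations are independent and distributed as in $H_1$. We average
over $k^*$ because a norm can favor a position that is known in advance. The
parameters $Q$ and $\ell$ may depend on $n$.

Call a Banach space $\eB$ \emph{admissible} if it is continuously embedded in
$C[0,1]$ and contains, for all $n$, the polygonal lines with knots $k/n$ that
vanish at $0$ and $1$.

\begin{teo}\label{thm:main}
There is a stationary sequence $(X_i^\circ)$ with values in $\{x_-,x_+\}$ that
satisfies (\ref{eq:M}), such that the following holds for all independent
alternatives with $P$ fixed and $\ell=o(n)$.
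\begin{itemize}
\item[(i)] Let $\eB$ be an admissible space in which $(n^{-3/2}\cU_{h,n})$ is
tight for the sample $(X_i^\circ)$. If $\Lambda_n(\gamma_a)=O(1)$, then under the
alternative
$$
n^{-3/2}\cU_{h,n}\wcn\sigma_hB\quad\text{in the space } \eB .
$$
\item[(ii)] For every stationary sequence satisfying (\ref{eq:M}) we have
$\|n^{-3/2}\cU_{h,n}\|_{\gamma_a}=O_P(1)$. If $\Lambda_n(\gamma_a)\to\infty$, this
norm tends to infinity in probability under the alternative. In that case the
same is true for the norm of some admissible space in which
$(n^{-3/2}\cU_{h,n})$ is tight for every stationary sequence satisfying
(\ref{eq:M}).
\end{itemize}
\end{teo}

Part (i) includes the case $Q=P$. So let $\Phi:\eB\to\eR$ be continuous and let
$c$ not be an atom of $\Phi(\sigma_hB)$. Then the probability of
$\Phi(n^{-3/2}\cU_{h,n})>c$ has the same limit with and without the changed
segment. Thus, apart from reaching the endpoint $\gamma=\gamma_a$, condition
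(\ref{eq:Lambda}) cannot be relaxed by another choice of space or functional. For
the Wilcoxon kernel, $(X_i^\circ)$ can be replaced by a sequence with continuous
marginals, see Remark \ref{rem:cont}.

For kernels with $q$ moments and $a(1-2/q)>2$, Theorem 2 of \cite{RW} allows
$\gamma<\gamma_a-1/q$. This exponent cannot be exceeded in any admissible space
either.

\begin{teo}\label{thm:cusum}
Let $h(x,y)=x-y$ on $\eS=\eR$, and let $1/\gamma_a<q<\infty$. There is a
stationary sequence $(X_i^\circ)$ that satisfies (\ref{eq:M}) and has finite
moments of all orders below $q$, such that Theorem \ref{thm:main}(i) holds with
$\gamma_a-1/q$ in place of $\gamma_a$, for $P$ and $Q$ supported in $[0,1]$.
\end{teo}

One can also give up the limit theorem and ask only for a statistic that is
bounded under the hypothesis and diverges under the alternative. The norm may
then change with $n$.

\begin{teo}\label{thm:norm}
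Let $(X_i^\circ)$ be the sequence of Theorem \ref{thm:main}.
\begin{itemize}
\item[(i)] Let $n\ge2$, and let $\|\cdot\|$ be any seminorm on the polygonal lines
with knots $k/n$ such that $\eP(\|\cU_{h,n}\|>1)\le1/5$ for the sample
$(X_i^\circ)$. Then under every independent alternative
$$
E\|\cU_{h,n}\|\le\frac{C}{\kappa}\Big(1+\frac{|\delta|\ell}{w_n(\ell)}\Big),
$$
where $C$ depends only on $a$.
\item[(ii)] The norm
$$
T_n^*=\max_{0\le k<m\le n}\frac{|\Delta(k,m)|}{n\,w_n(m-k)}
$$
is $O_P(1)$ for every stationary sequence satisfying (\ref{eq:M}). It tends to
infinity in probability under independent alternatives with
$|\delta|\ell/w_n(\ell)\to\infty$.
\end{itemize}
\end{teo}

Part (i) excludes divergence, which is the form of consistency proved in
\cite{RW}. It does not assert that the power at a given level is close to that
level. With Gaussian noise this stronger conclusion holds for every symmetric
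convex acceptance region. Let $Z\in\eR^n$ have the coordinates $Z_i=\pm1$ when
$X_i^\circ=x_\pm$, and let $G$ be a standard normal vector independent of $Z$ and
$k^*$. The sample $G+Z$ is stationary and satisfies (\ref{eq:M}).

\begin{teo}\label{thm:gauss}
Let $\mathcal A\subset\eR^n$ be closed, convex and symmetric about $0$, with
$\eP(G+Z\notin\mathcal A)\le\alpha\le1/10$. Then for $r_n\le\ell\le n/2$,
$\theta\in\eR$ and uniformly distributed $k^*$,
$$
\eP(G+\theta\one_{I^*}\notin\mathcal A)\le\alpha+C|\theta|\ell/w_n(\ell),
$$
where $C$ depends only on $a$.
\end{teo}

The term $r_n$ can be avoided by a different kind of test. It combines the
exchangeability of blocks (see Kirch \cite{Ki}), scanning with ranks
(Arias-Castro et al.\ \cite{ACTW}) and runs of significant blocks (Arias-Castro,
Donoho and Huo \cite{ADH}). Choose an integer gap $g\ge1$ and a level
$\alpha\in(0,1)$. For $j\ge1$ let $b_j=2^jg$ and $n_j=\flo{n/b_j}$, and keep the
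$j$ with $n_j\ge2$. For $1\le u\le n_j$ put
$$
J_{j,u}=I\big((u-1)b_j,\,ub_j-g\big),\qquad D_j=\bigcup_uJ_{j,u},\qquad
Y_{j,u}=\sum_{i\in J_{j,u}}\sum_{i'\in D_j}h(X_i,X_{i'}),
$$
and define the ranks $\rk^\pm_{j,u}=\#\{v:\pm Y_{j,v}\ge\pm Y_{j,u}\}$. The
\emph{run test} rejects if, for some $j$, some $K\ge2$ and one of the two signs,
$K$ consecutive indices $u$ satisfy
\begin{equation}\label{eq:run}
\rk^\pm_{j,u}\le n_j\Big(\frac{\alpha_{j,K}}{n_j}\Big)^{1/K},\qquad
\alpha_{j,K}=\frac{\alpha}{2s_j(s_j+1)K(K-1)},\quad s_j=\flo{\log_2n_j}.
\end{equation}
No variance has to be estimated.

\begin{teo}\label{thm:run}
\begin{itemize}
\item[(i)] For every stationary sample, the run test rejects with probability at
most $\alpha+n\beta_g/g$. This is $\alpha+o(1)$ if (\ref{eq:M}) holds and
$g/r_n\to\infty$.
\item[(ii)] Let the samples satisfy $H_1$, with arbitrary positions, and
(\ref{eq:M}) with $C_\beta$ not depending on $n$. Assume that the parts before and
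after $I^*$ are each distributed as a stretch of a fixed stationary sequence
$(X_i')$ satisfying (\ref{eq:M}), and put
$\sigma_\infty^2=\lim_m m^{-1}\var(\sum_{i=1}^mh_1(X_i'))$. If $r_n\le g=o(\ell)$,
$\ell=o(n)$ and
$$
\liminf_{n\to\infty}\frac{\delta^2\ell}{\log(n/\ell)}>2\sigma_\infty^2,
$$
then the run test rejects with probability tending to one.
\end{itemize}
\end{teo}

Part (ii) covers independent alternatives with $P$ fixed, and its condition has
the form of the Gaussian boundary in \cite{EMPW}. For $\ell=n^c$ with
$1/(a+1)<c<2/(a+1)$, the three thresholds differ by powers of $n$. Table
\ref{tab} gives an example.

\begin{table}[h]
\centering
\caption{Order of the critical height $|\delta|$ for $a=3$ and
$\ell\asymp n^{3/8}$.}\label{tab}
\begin{tabular}{|l|l|}
\hline
limit theorem in the best Banach space (Theorem \ref{thm:main}) & $n^{-1/12}$\\
best seminorm depending on $n$ (Theorem \ref{thm:norm}) & $n^{-1/8}$\\
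run test with $g\asymp n^{1/3}$ (Theorem \ref{thm:run})
 & at most $n^{-3/16}\sqrt{\log n}$\\
\hline
\end{tabular}
\end{table}

\section{A mixing sequence with long constant stretches}\label{sec:example}

In this section $C$ denotes constants depending only on $a$. Slow mixing caused
by long excursions is a classical device, see Davydov \cite{Da}. We use a variant
based on Mat\'ern's thinning \cite{Ma}.

Declare each finite interval $A\subset\eZ$ with $|A|\ge2$ \emph{active} with
probability $\pi(A)=|A|^{-a-2}/12$, independently of the others. An active
interval $A$ is a \emph{cell} if it meets no other active interval of length at
least $|A|$. These cells are disjoint. Every point not covered by them forms a
cell of length one, so we obtain a partition $\cC$ of $\eZ$. At most $2m$
intervals of length $m\ge|A|$ meet $A$, and $\sum_{m\ge2}m^{-a-1}<1$. Hence
\begin{equation}\label{eq:cell}
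\eP(\{i\}\in\cC)\ge\tfrac{11}{12},\qquad
\eP(A\in\cC)\ge\tfrac56\pi(A)\quad\text{for } |A|\ge2 .
\end{equation}
Attach independent symmetric signs $\eps_A$, independent of the activations, to
all finite intervals. For a parameter $0\le\eta\le a$ put
$$
Z_i=\eps_A|A|^\eta\qquad\text{for } i\in A\in\cC .
$$
For Theorems \ref{thm:main}, \ref{thm:norm} and \ref{thm:gauss} we take $\eta=0$
and $X_i^\circ=x_\pm$ when $Z_i=\pm1$. For Theorem \ref{thm:cusum} we take
$\eta=a/q$, $X_i^\circ=Z_i$ and $\kappa=2$. In both cases
\begin{equation}\label{eq:linear}
h(X_i^\circ,X_j^\circ)=\kappa(Z_i-Z_j)/2 .
\end{equation}

\begin{lem}\label{lem:mix}
The sequence $(Z_i)$ is stationary and satisfies (\ref{eq:M}). Moreover,
$E|Z_0|^p<\infty$ if $p>0$ and $\eta p<a$.
\end{lem}

\begin{proof}
The construction is shift invariant, and
$E|Z_0|^p\le1+\sum_m m^{\eta p-a-1}$. Fix $k\ge1$. Repeat the construction using
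only the active intervals contained in $(-\infty,k/2]$, and then using only those
contained in $(k/2,\infty)$. This gives independent sequences $(Z_i^-)_{i\le0}$
and $(Z_i^+)_{i\ge k}$. Let $\Omega_k$ be the event that some active interval has
at least $k/4$ points in $[0,k]$. Then
$$
\eP(\Omega_k)\le\sum_{m\ge k/4}(m+k)m^{-a-2}\le Ck^{-a}.
$$
The cell of $i$ is determined by the active intervals containing $i$ and the
active intervals meeting those. Outside $\Omega_k$, they all lie to the left of
$k/2$ if $i\le0$, and to the right of $k/2$ if $i\ge k$. So outside $\Omega_k$ we
have $Z_i=Z_i^-$ for $i\le0$ and $Z_i=Z_i^+$ for $i\ge k$. Therefore
$\beta_k\le3\eP(\Omega_k)$.
\end{proof}

We use three standard facts about a seminorm $N$ and a finite sum
$S=\sum_j\eps_jv_j$ with independent symmetric signs, see \cite[Ch.~2]{Ka} and
\cite[Ch.~4]{LT}:
\begin{itemize}
\item[(R1)] $\eP(N(S)\ge N(v_j))\ge1/2$ and $EN(S)\ge N(v_j)$ for every $j$;
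\item[(R2)] $EN(\sum_jc_j\eps_jv_j)\le EN(S)$ if all $|c_j|\le1$ (contraction
principle);
\item[(R3)] $\eP(N(S)>2t)\le4\,\eP(N(S)>t)^2$ for $t>0$ (Kahane's inequality).
\end{itemize}
Let $e_1,\dots,e_n$ be the standard basis of $\eR^n$, and put
$\eps=\sum_{i\in I_n}\eps_{\{i\}}e_i$ and $Z=(Z_1,\dots,Z_n)$. For $A\subset\eZ$
write $\one_A=\sum_{i\in A\cap I_n}e_i$.

The next lemma is the main estimate. In part (iii) a bound on a weighted number
of large increments is turned into a bound on their size. Estimates of this type
occur in the characterization of Sobolev spaces by Bourgain and Nguyen \cite{BN}.

\begin{lem}\label{lem:key}
Let $N$ be a seminorm on $\eR^n$ with $\eP(N(Z)>1)\le1/5$. Then
\begin{itemize}
\item[(i)] $N(e_i)\le1$ for all $i\in I_n$;
\item[(ii)] $EN(\eps)\le C$;
\item[(iii)] for all $\ell\ge1$,
$$
F(\ell):=\sum_{k\in\eZ}N(\one_{I(k,k+\ell)})\le Cn\,r_n^{-\eta}(1+\ell/r_n).
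$$
\end{itemize}
\end{lem}

\begin{proof}
Given $\cC$, the vector $Z=\sum_{A\in\cC}\eps_A|A|^\eta\one_A$ is a finite sum
with independent signs. Let $p(\cC)=\eP(N(Z)>1\mid\cC)$ and
$\Omega_0=\{p(\cC)\le6/25\}$. Markov's inequality gives $\eP(\Omega_0)\ge1/6$. By
(\ref{eq:cell}), the indicator $\chi_i$ of $\Omega_0\cap\{\{i\}\in\cC\}$ satisfies
$E\chi_i\ge1/12$. If $N(e_i)>1$, then (R1) would give $p(\cC)\ge1/2$ on this
event. This proves (i).

On $\Omega_0$, iteration of (R3) yields
$4\eP(N(Z)>2^j\mid\cC)\le(24/25)^{2^j}$, and so $E[N(Z)\mid\cC]\le C$. By (R2),
$EN(\sum_i\chi_i\eps_{\{i\}}e_i)\le C$. Jensen's inequality, conditionally on the
signs, allows us to replace $\chi_i$ by $E\chi_i$. Another application of (R2)
gives (ii).

For (iii), call an interval $A$ \emph{bad} if $N(\one_A)>|A|^{-\eta}$. Bad
intervals meet $I_n$, and by (i) they have length at least two. Let $\nu_k$ be
the number of bad intervals of length $k$. Put
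$\Pi=\sum_{A\text{ bad}}\pi(A)<\infty$, and let $M$ be the number of bad cells.
We have $EM\ge5\Pi/6$ by (\ref{eq:cell}), and $EM^2\le\Pi+\Pi^2$ because bad
cells are active. The Cauchy--Schwarz inequality and (R1) give
$$
\frac{25}{36}\,\frac{\Pi}{1+\Pi}\le\eP(M\ge1)\le\eP\big(p(\cC)\ge\tfrac12\big)
\le\frac25 .
$$
Thus $\Pi\le2$, that is,
\begin{equation}\label{eq:bad}
\sum_{k\ge2}\nu_kk^{-a-2}\le24 .
\end{equation}

Split an interval $A$ of length $m$ into a left part of length $\flo{m/2}$ and a
right part of length $\lceil m/2\rceil$, and repeat this down to single points.
The resulting tree has at most $2^j$ nodes at depth $j$, and their lengths $k$
satisfy $|k-m2^{-j}|<1$. Stopping along each branch at the first node that is not
bad, we get a partition of $A$. If $A$ is bad, each piece is a child of a bad
node and has at least a third of its length. Consequently, for every $A$,
$$
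N(\one_A)\le m^{-\eta}\one_{\{A\cap I_n\ne\emptyset\}}
+2\cdot3^{\eta}\sum_{A'\text{ bad node}}|A'|^{-\eta}.
$$
Summation over all translates of $A$ gives
$$
F(m)\le(n+m)m^{-\eta}
+C\sum_{j\ge0}2^j\sum_{k\ge2:\ |k-m2^{-j}|<1}\nu_kk^{-\eta}.
$$
Put $r=\lceil r_n\rceil$ and sum over $r<m\le3r$. A pair $(j,k)$ occurs for fewer
than $2^{j+1}$ values of $m$, and only if $k\le3r$ and $2^j\le6r/k$. Using
(\ref{eq:bad}), $\eta\le a$ and $r^{a+1}\le Cn$, we obtain
$$
\sum_{r<m\le3r}F(m)\le Cnr^{1-\eta}+Cr^2\sum_{2\le k\le3r}\nu_kk^{-2-\eta}
\le Cnr^{1-\eta}+Cr^{2+a-\eta}\le Cnr^{1-\eta}.
$$
The triangle inequality gives $F(\ell)\le F(m)+F(m+\ell)$. Averaging over
$r<m\le2r$ shows that $F(\ell)\le Cnr^{-\eta}$ for $\ell\le r$. Since also
$F(\ell+\ell')\le F(\ell)+F(\ell')$, (iii) follows.
\end{proof}

\begin{lem}\label{lem:w}
Let $\eta=0$, let $N$ be as in Lemma \ref{lem:key}, and let $\ell\le n/2$. For
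uniformly distributed $k^*$, we have $EN(\one_{I^*})\le C$ if $\ell\le r_n$, and
$EN(\one_{I^*})\le C\ell/w_n(\ell)$ if $\ell\ge r_n$.
\end{lem}

\begin{proof}
There are at least $n/2$ positions, so Lemma \ref{lem:key}(iii) gives
$EN(\one_{I^*})\le C(1+\ell/r_n)$. It remains to prove the bound
$C\sqrt{\ell/\log(en/\ell)}$ for $\ell\ge r_n$.

Fix the residue of $k^*$ modulo $\ell$. The possible segments $A_1,\dots,A_V$ are
then disjoint, and $V\ge\max\{1,n/(3\ell)\}$. Let $S_v$ be the sum of the
coordinates of $\eps$ in $A_v$. Then
$E[\eps\mid S_1,\dots,S_V]=\ell^{-1}\sum_vS_v\one_{A_v}$. Jensen's inequality and
(R1), applied conditionally on the $|S_v|$, yield
$$
\ell\,EN(\eps)\ge E\max_v|S_v|N(\one_{A_v})
\ge E\max_v|S_v|\cdot\frac1V\sum_vN(\one_{A_v}).
$$
For the last step, take the index that maximizes $|S_v|$, breaking ties at
random. It is uniform and independent of the maximum. The binomial estimate
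$\eP(|S_1|\ge x)\ge c\exp(-Cx^2/\ell)$, $0\le x\le\ell$, implies
$E\max_v|S_v|\ge c'\min\{\ell,\sqrt{\ell\log(eV)}\}$ with absolute constants
$c,c'>0$. Since $\ell\ge r_n\ge\log(en)/(a+1)$, Lemma \ref{lem:key}(ii) finishes
the proof.
\end{proof}

\section{Row sums of the $U$-process}\label{sec:process}

For $v\in\eR^n$ with mean $\bar v$, let $\xi_n(v)$ be the polygonal line with
value $\sum_{i\le k}(v_i-\bar v)$ at $k/n$. Let $R\in\eR^n$ be the vector of the
row sums $R_i=\sum_{j=1}^nh(X_i,X_j)$. Antisymmetry and (\ref{eq:linear}) give
\begin{equation}\label{eq:rows}
\cU_{h,n}=\xi_n(R)\ \text{ for every sample},\qquad
\cU_{h,n}=\frac{\kappa n}{2}\,\xi_n(Z)\ \text{ for the sample }(X_i^\circ).
\end{equation}

\subsection{Independent sample}

\begin{lem}\label{lem:ind}
Consider an independent alternative.
\begin{itemize}
\item[(i)] If $N$ is a seminorm on $\eR^n$ that vanishes on constant vectors, then
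$$
n^{-1}EN(R)\le4EN(\eps)+|\delta|\,EN(\one_{I^*}).
$$
\item[(ii)] If $P$ is fixed, $\ell=o(n)$ and $\delta\ell=o(\sqrt n)$, then the
finite dimensional distributions of $n^{-3/2}\cU_{h,n}$ converge to those of
$\sigma_hB$.
\end{itemize}
\end{lem}

\begin{proof}
We condition on $k^*$. Then $ER_i=(n-\ell)\delta$ for $i\in I^*$ and
$ER_i=-\ell\delta$ otherwise, so $N(ER)=n|\delta|N(\one_{I^*})$. Further,
$R=\sum_{i<j}h(X_i,X_j)(e_i-e_j)$. In the spirit of Hoeffding \cite{Ho}, divide
the pairs into $n$ classes according to $i+j$ modulo $n$. The pairs in one class
$\mathcal M$ are disjoint, so their summands are independent. By symmetrization
and (R2), the centered sum over $\mathcal M$ has expected seminorm at most
$$
2EN\Big(\sum_{(i,j)\in\mathcal M}\eps_{ij}h(X_i,X_j)(e_i-e_j)\Big)
\le2EN\Big(\sum_{(i,j)\in\mathcal M}\eps_{ij}(e_i-e_j)\Big)\le4EN(\eps),
$$
where the $\eps_{ij}$ are new independent signs. Adding the $n$ classes gives (i).

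For (ii), replace the observations in $I^*$ by new independent ones with law $P$.
For the new sample the assertion is known \cite{CH,RW}. The difference of the two
processes at $k/n$ has expectation at most $n\ell|\delta|$ in absolute value. It
is a sum of at most $n\ell$ terms bounded by $2$, each independent of all but at
most $2n$ of the terms. Its variance is thus at most $8n^2\ell$, and the
difference is $o(n^{3/2})$ in $L^2$, uniformly in $k$ and $k^*$.
\end{proof}

\subsection{Mixing sample}

We recall two standard consequences of the definition of $\beta_k$.
\begin{itemize}
\item[(B1)] The joint law of $m$ successive blocks of observations, at distance
at least $g$ from each other, is within total variation distance $(m-1)\beta_g$
of the product of their laws.
\item[(B2)] Under (\ref{eq:M}), $\var(\sum_{i\in J}f(X_i))\le C|J|\sup|f|^2$ for
every index set $J$ and bounded measurable $f$.
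\end{itemize}

\begin{lem}\label{lem:lin}
Let $X_1,\dots,X_n$ satisfy (\ref{eq:M}); stationarity is not required. For a
nonempty $D\subset I_n$ put $f_D(x)=|D|^{-1}\sum_{j\in D}Eh(x,X_j)$. There is a
random variable $\Gamma$, with $E\Gamma^2$ bounded in terms of $a$ and $C_\beta$,
such that for all $J\subset D$
$$
\Big|\frac1{|D|}\sum_{i\in J}\sum_{j\in D}h(X_i,X_j)-\sum_{i\in J}f_D(X_i)\Big|
\le\Gamma\sqrt{|J|}.
$$
\end{lem}

\begin{proof}
Put $\tilde h_j(x,y)=h(x,y)-Eh(x,X_j)$ and
$\tilde R_i=|D|^{-1}\sum_{j\in D}\tilde h_j(X_i,X_j)$. Let $i\le j<j'$ or
$j'<j<i$. The expectation of $\tilde h_j(X_i,X_j)\tilde h_{j'}(X_i,X_{j'})$
becomes zero when $X_{j'}$ is replaced by an independent copy. Hence it is at most
$8\beta_{|j-j'|}$ in absolute value. Treating the sums over $j\ge i$ and $j<i$
separately, we get $E\tilde R_i^2\le C/|D|$. Take
$\Gamma^2=\sum_{i\in D}\tilde R_i^2$ and apply the Cauchy--Schwarz inequality.
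\end{proof}

With $D=I_n$, this lemma and (B2) show that under an independent alternative
\begin{equation}\label{eq:signal}
\Delta(k^*,k^*+\ell)=\ell(n-\ell)\delta+O_P(n\sqrt\ell).
\end{equation}

\section{Bounds under the null hypothesis}\label{sec:null}

The two terms of $w_n$ correspond to the two terms in a Fuk--Nagaev inequality;
compare Dedecker, Gou\"ezel and Merlev\`ede \cite{DGM} for Markov chains.
Constants in the next proof may depend on the law of the sequence.

\begin{lem}\label{lem:null}
For a stationary sequence satisfying (\ref{eq:M}), we have $T_n^*=O_P(1)$ and
$\|n^{-3/2}\cU_{h,n}\|_{\gamma_a}=O_P(1)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:lin}, the first claim follows from
\begin{equation}\label{eq:linpart}
\max_{0\le k<m\le n}\frac{|\sum_{i\in I(k,m)}h_1(X_i)|}{w_n(m-k)}=O_P(1).
\end{equation}
Fix $2<p<2a$ and $0<\tau<p/2-1$. For $g\ge2$, the sum
$\zeta=\sum_{i=1}^gh_1(X_i)$ is centered and $|\zeta|\le g$. The summands are
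stationary and bounded, and $\sum_kk^{p/2-1}\beta_k<\infty$. Under these
conditions Yokoyama's inequality \cite{Yo} gives $E|\zeta|^p\le Cg^{p/2}$. Let
$|\lambda|\le\lambda_g:=\tau(\log g)/g$. Splitting at $|\zeta|=g/\log g$, we find
$$
E\zeta^2e^{|\lambda\zeta|}\le e^\tau E\zeta^2+g^\tau(g/\log g)^{2-p}E|\zeta|^p\le Cg,
$$
and hence $Ee^{\lambda\zeta}\le\exp(C\lambda^2g)$. Consider at most $L/g$
independent copies of $\zeta$, and apply Doob's inequality with
$\lambda=\pm\min\{\lambda_g,\sqrt{y/L}\}$. With probability at least $1-2e^{-y}$,
all their partial sums are bounded in absolute value by
\begin{equation}\label{eq:doob}
C\big(\sqrt{Ly}+gy/\log g\big).
\end{equation}

Now fix $H\ge2$, let $g=\lceil Hr_n\rceil$ and cut $I_n$ into blocks of length
$g$ and a shorter remainder. Every interval consists of complete blocks and at
most $2g$ further points. We treat the odd and the even blocks separately. By
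(B1), we may regard the blocks of one parity as independent, at a cost in
probability of at most $n\beta_g/g\le C_\beta H^{-a-1}$.

For $0\le s\le\log_2n$, an interval with $n2^{-s-1}<m-k\le n2^{-s}$ lies in one of
the windows $(vn2^{-s},(v+2)n2^{-s}]$, $0\le v<2^s$. The sum over its complete
blocks of one parity is a difference of two partial sums in this window. Apply
(\ref{eq:doob}) in every window, with $L=2n2^{-s}$ and $y=H+s$. The exceptional
probabilities add up to at most $\sum_s2^{s+1}e^{-H-s}\le Ce^{-H}$. Since
$\log g\ge(\log n)/(a+1)$ and $s\le\log_2(n/(m-k))$, the bound (\ref{eq:doob}) is
at most $C_Hw_n(m-k)$, where $C_H$ does not depend on $n$. As $H$ is arbitrary,
(\ref{eq:linpart}) follows.

For the second claim, note that also $|\Delta(k,k+\ell)|\le n\ell$. Because
$r_n^{1-\gamma_a}=n^{1/2-\gamma_a}$,
$$
\min\{\ell,w_n(\ell)\}\le\ell^{\gamma_a}r_n^{1-\gamma_a}+\sqrt{\ell\log(en/\ell)}
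\le C\sqrt n\,(\ell/n)^{\gamma_a}.
$$
The H\"older quotients of a polygonal line are at most three times the largest
quotient between knots. Hence
$\|n^{-3/2}\cU_{h,n}\|_{\gamma_a}\le C\max\{1,T_n^*\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:run}(i)]
Fix $j$. By (B1), up to an error $n_j\beta_g$ we may assume that the blocks are
independent and identically distributed. Then the $Y_{j,u}$ are exchangeable.
Breaking ties at random can only decrease the ranks, and it produces a uniform
permutation. So $K$ given ranks are all at most $xn_j$ with probability at most
$x^K$. For fixed $j$, $K$ and sign, a run (\ref{eq:run}) therefore occurs with
probability at most $\alpha_{j,K}$. The $s_j$ are distinct positive integers, so
$2\sum_{j,K}\alpha_{j,K}\le\alpha$. Finally, $\sum_jn_j\le n/g$.
\end{proof}

\section{Behavior under the alternative}\label{sec:alt}

\subsection{Banach spaces}

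Tightness provides one seminorm that works for all sample sizes. We can therefore
apply Lemma \ref{lem:key} at a smaller sample size $d$, chosen so that the longest
cells have about the same relative length as the changed segment.

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and Theorem \ref{thm:cusum}]
Put $\gamma=\gamma_a-\eta/a>0$ and $u=\ell/n$. In both theorems we have
$\Lambda_n(\gamma)=O(1)$, and $|h|\le1$ on a set that carries $P$ and $Q$. So
Lemma \ref{lem:ind} applies.

By (\ref{eq:rows}) and tightness, some compact subset of $\eB$ contains
$d^{-1/2}\xi_d(Z_1,\dots,Z_d)$ with probability at least $4/5$, for every $d$. Add
to it $0$ and, for all $i\le d$, a positive multiple of $\xi_d(e_i)$ of norm at
most $1/d$. The set remains compact, and so is its closed absolutely convex hull
$\cK$. The gauge $|x|_\cK=\inf\{t>0:x\in t\cK\}$ is finite on the range of every
$\xi_d$. It is lower semicontinuous on $C[0,1]$, since $\cK$ is compact there as
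well. Lemma \ref{lem:key} applies to each of the seminorms
$N_d(v)=d^{-1/2}|\xi_d(v)|_\cK$ on $\eR^d$.

For $s\le t$ define the function $\varphi(s,t)\in C[0,1]$ by
$$
\varphi(s,t)(x)=\int_0^x\one_{(s,t]}(y)\,dy-x\int_0^1\one_{(s,t]}(y)\,dy .
$$
Then $\xi_d(\one_{I(k,m)})=d\,\varphi(k/d,m/d)$. Parts (i) and (iii) of Lemma
\ref{lem:key} give
\begin{align}
\Big|\varphi\Big(\frac{k}d,\frac{k+1}d\Big)\Big|_\cK&\le d^{-1/2},\label{eq:one}\\
\frac1d\sum_{k\in\eZ}\Big|\varphi\Big(\frac kd,\frac{k+m}d\Big)\Big|_\cK
&\le Cd^{-1/2}r_d^{-\eta}\qquad\text{for } 0\le m\le2r_d .\label{eq:avg}
\end{align}
Let $s=k^*/n$ and $t=s+u$. We claim that
\begin{equation}\label{eq:ramp}
E|\varphi(s,t)|_\cK\le C\big(u^{1-\gamma}+n^{-1/2}\big).
\end{equation}
For $\ell\le r_n$ this follows from (\ref{eq:avg}) with $d=n$. Let $\ell>r_n$, and
let $d$ be the largest power of two not exceeding $u^{-(a+1)/a}$. Then
$$
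d\le n,\qquad ud\le r_d,\qquad
d^{-1/2}r_d^{-\eta}\le Cu^{(a+1)/(2a)+\eta/a}=Cu^{1-\gamma}.
$$
Put $d_j=2^jd$, $s^{(j)}=\flo{d_js}/d_j$ and $t^{(j)}=\flo{d_jt}/d_j$. With uniform
convergence,
$$
\varphi(s,t)=\varphi(s^{(0)},t^{(0)})+\sum_{j\ge1}\varphi(t^{(j-1)},t^{(j)})
-\sum_{j\ge1}\varphi(s^{(j-1)},s^{(j)}).
$$
If $d_j\le n$, each of $s^{(j)}$ and $t^{(j)}$ takes any given value with
probability at most $4/d_j$. The integer $d(t^{(0)}-s^{(0)})$ equals $\flo{ud}$ or
$\flo{ud}+1$, and both are at most $2r_d$. By (\ref{eq:avg}), the first term has
expected gauge at most $Cu^{1-\gamma}$.

The term $\varphi(s^{(j-1)},s^{(j)})$ is either zero or
$\varphi(s^{(j)}-1/d_j,s^{(j)})$. Its expected gauge is at most
$C2^{-j/2}u^{1-\gamma}$ by (\ref{eq:avg}) if $d_j\le n$, and at most $d_j^{-1/2}$
by (\ref{eq:one}) if $d_j>n$. The same holds for $t$. Summing these bounds and
using lower semicontinuity proves (\ref{eq:ramp}).

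Now (\ref{eq:rows}), Lemma \ref{lem:ind}(i), Lemma \ref{lem:key}(ii) and
$|\delta|\le1$ give, under the alternative,
$$
E|n^{-3/2}\cU_{h,n}|_\cK=n^{-1}EN_n(R)
\le C+\sqrt n|\delta|\,E|\varphi(s,t)|_\cK\le C\big(1+\Lambda_n(\gamma)\big).
$$
The right side is bounded, and all multiples of $\cK$ are compact. By Markov's
inequality, $(n^{-3/2}\cU_{h,n})$ is tight in $\eB$ under the alternative.

Finally, $|\delta|\ell/\sqrt n=\Lambda_n(\gamma)u^\gamma\to0$. By Lemma
\ref{lem:ind}(ii), the image in $C[0,1]$ of every subsequential limit is the law
of $\sigma_hB$. A tight measure on $\eB$ is determined by this image, because
compact subsets of $\eB$ are compact in $C[0,1]$. So the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The first assertion is in Lemma \ref{lem:null}. Let
$\Lambda_n=\Lambda_n(\gamma_a)\to\infty$, write $u_n=\ell/n$, and let
$\omega(x,\cdot)$ be the modulus of continuity of $x$. By (\ref{eq:signal}), under
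the alternative
$$
u_n^{-\gamma_a}\,\omega(n^{-3/2}\cU_{h,n},u_n)\ge\Lambda_n/2-O_P(1).
$$
So the H\"older norm diverges, and so does the norm
$$
\|x\|_\eB=\max_t|x(t)|+\sup_{m}\frac{\omega(x,u_m)}{(1+\Lambda_m)^{1/2}u_m^{\gamma_a}} .
$$
The continuous functions with $\|x\|_\eB<\infty$ form an admissible space. On a
closed ball of $\|\cdot\|_{\gamma_a}$, the terms of the supremum tend to zero
uniformly as $m\to\infty$. By the Arzel\`a--Ascoli theorem, such a ball is compact
in $\eB$. Lemma \ref{lem:null} now gives tightness for all stationary sequences
satisfying (\ref{eq:M}).
\end{proof}

\subsection{Seminorms depending on the sample size}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
By (\ref{eq:rows}), the seminorm $N(v)=(\kappa n/2)\|\xi_n(v)\|$ satisfies the
assumption of Lemma \ref{lem:key}, and $\|\cU_{h,n}\|=2N(R)/(\kappa n)$ for every
sample. Part (i) follows from Lemmas \ref{lem:ind}(i), \ref{lem:key}(ii) and
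\ref{lem:w}. Part (ii) follows from Lemma \ref{lem:null} and from
(\ref{eq:signal}), which gives $T_n^*\ge|\delta|\ell/(2w_n(\ell))-O_P(1)$.
\end{proof}

\begin{rem}\label{rem:cont}
For $h=h_W$, one may use $X_i^\circ=Z_iV_i$ instead, where $\eta=0$ and the $V_i$
are uniform on $(0,1)$ and independent of each other and of $(Z_i)$. This sequence
satisfies (\ref{eq:M}) and has uniform marginals on $(-1,1)$. Replacing all $V_i$
by $1-V_i$ gives a process $\cU'_{h,n}$ with the same law as $\cU_{h,n}$. The
comparisons with $Z_i=Z_j$ are reversed and the others are kept, so
$\cU_{h,n}+\cU'_{h,n}=-n\xi_n(Z)$. Hence Theorem \ref{thm:main}(i) remains true.
So does Theorem \ref{thm:norm}(i), with $1/10$ in place of $1/5$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The function $\psi(v)=\eP(G+v\in\mathcal A)$ is continuous and even. As a
convolution of log-concave functions it is log-concave, by Pr\'ekopa's theorem
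\cite{Pr}. Therefore $\psi(0)=\max\psi\ge E\psi(Z)\ge1-\alpha$, and
$\{\psi\ge1/2\}$ is a closed, convex, symmetric neighborhood of $0$. Its gauge $N$
is a seminorm with
$$
\eP(N(Z)>1)=\eP(1-\psi(Z)>1/2)\le2\alpha\le1/5 .
$$
If $N(v)<s\le1$, then
$\psi(v)\ge\psi(0)^{1-s}\psi(v/s)^s\ge(1-\alpha)2^{-s}\ge1-\alpha-s$. Thus
$1-\psi(v)\le\alpha+N(v)$ for all $v$. Take $v=\theta\one_{I^*}$ and apply Lemma
\ref{lem:w}.
\end{proof}

\subsection{The run test}

\begin{proof}[Proof of Theorem \ref{thm:run}(ii)]
The test is unchanged when $h$ is replaced by $-h$. Passing to subsequences, we
may thus assume $\delta>0$. Put $L=\log(n/\ell)\to\infty$. Choose
$\sigma>\sigma_1>\sigma_\infty$ and $0<\epsilon<1$ such that
$\delta^2\ell\ge2\sigma^2(1+\epsilon)^3L$ for large $n$. As $a>1$, there are
$0<\mu'<\mu<1/2$ with $\mu+a\mu'>1$. Let $\tau=\min\{\mu-\mu',\mu+a\mu'-1\}$. Fix an
integer $M\ge3$ with
$$
(1+\epsilon)(1-2/M)\ge1,\qquad M-1\ge2(a+1)/\tau .
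$$
For large $n$ there is a $j$ such that $b=b_j$ satisfies $M\le\ell/b<2M$. We have
$b/g\to\infty$ and $n_j\to\infty$. Put $K=\flo{\ell/b}-1$, so that $M-1\le K\le2M$
and $Kb\ge(1-2/M)\ell$. At least $K$ consecutive blocks $J_u=J_{j,u}$ lie in
$I^*$, and at most $K+3$ blocks meet $I^*$.

Apply Lemma \ref{lem:lin} with $D=D_j$, and write $f=f_D$ and
$\lambda=|D\cap I^*|/|D|\le4\ell/n$. Then $\sup|f-h_1|\le2\lambda\to0$. Moreover,
$Ef(X_i)$ equals $(1-\lambda)\delta$ on $I^*$ and $-\lambda\delta$ elsewhere. With
$S_u=\sum_{i\in J_u}(f(X_i)-Ef(X_i))$, we get for all $u$
\begin{equation}\label{eq:Y}
\Big|\frac{Y_{j,u}}{|D|}+\lambda\delta(b-g)-S_u-\delta|J_u\cap I^*|\Big|
\le\Gamma\sqrt b .
\end{equation}
Put $y=(1+\epsilon)L/K$ and $x=\sigma\sqrt{2by}$. Our choices give
$\delta^2b^2\ge(1+\epsilon)x^2$, and hence $(\delta(b-g)-x)/\sqrt b\to\infty$. By
(B2), $S_u=O_P(\sqrt b)$ for the $K$ blocks in $I^*$. Let $W$ be the number of
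blocks disjoint from $I^*$ with $S_u>x$. By (\ref{eq:Y}), with probability tending
to one, all $K$ blocks in $I^*$ satisfy
\begin{equation}\label{eq:rank}
\rk^+_{j,u}\le K+3+W .
\end{equation}

To bound $W$, consider a block $J_u$ disjoint from $I^*$. Cut it alternately into
long pieces of length $d=\lceil b^\mu\rceil$ and short pieces of length
$d'=\lceil b^{\mu'}\rceil$. At most $bd'/d+d+d'\le Cb^{1-\tau}$ points lie outside
the complete long pieces. By (B2) and Chebyshev's inequality, their contribution
to $S_u$ exceeds $\sqrt b$ with probability at most $Cb^{-\tau}$. By (B1), the
long pieces may be regarded as independent, at a cost
$b\beta_{d'}/d\le Cb^{-\tau}$. Their centered sums are bounded by $2d$. By (B2)
applied to $f-h_1$, their variances add up to at most $\sigma_1^2b$ for large $n$.
Bernstein's inequality shows that their total exceeds $\sigma_1\sqrt{2by}+2dy$
with probability at most $e^{-y}$.

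Since $y\to\infty$ and $y=O(\log b)$, we have $2dy+\sqrt b=o(\sqrt{by})$. Also
$b^{-\tau}\le n^{-\tau/(a+1)}\le n^{-2/K}\le e^{-y}$. Hence
$\eP(S_u>x)\le Ce^{-y}$ for large $n$. As $n_j\le2Me^L$, it follows that
$$
EW\le Cn_j^{1-(1+\epsilon)/K}.
$$
The critical rank in (\ref{eq:run}) is at least $c\,n_j^{1-1/K}/\log n_j$ for some
$c>0$, and $2\le K\le2M$. So it exceeds the right side of (\ref{eq:rank}) with
probability tending to one, and then the test rejects.
\end{proof}

\end{document}
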